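# HOW FAR CAN PSEUDO-LABELING GO? SHARP LIMITS FOR LEAST-SQUARES CLASSIFICATION WITH FEW LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for pseudo-labeling usually assume clustered data, an accurate pseudo-labeler, or both. We remove both assumptions for least-squares classification in dimension $d\to\infty$. Suppose that the normalized one-dimensional projections of the features have uniformly bounded moments of each order. Let the binary labels be arbitrary, and let $\mathrm{OPT}$ be the square loss of the best linear predictor. For any fixed $\delta,\epsilon>0$, we give an algorithm that uses $d^{1/2+\delta}$ labeled and polynomially many unlabeled examples and, with probability $1-o(1)$, has loss at most
$$\frac{\pi}{\pi-2}\,\mathrm{OPT}+\epsilon .$$
It trains its own pseudo-labelers, solves $O(\log d)$ semidefinite programs of polynomial size, and ends with a linear probe. The factor and the exponent are both optimal for this class of distributions, even if the input distribution is known: $o(d)$ labels cannot give a smaller factor, and $o(\sqrt d)$ labels cannot give this one. Without unlabeled data, $o(d)$ labels can leave every learner at chance level, however small the constant $\mathrm{OPT}>0$ is.

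## 1 INTRODUCTION

Pseudo-labeling uses predictors trained on a few labels to annotate a large unlabeled dataset, and then trains a new predictor on these annotations (Scudder, 1965; Lee, 2013; Xie et al., 2020). Kou et al. (2023) analyzed one version of this pipeline, in which several models are pre-trained on pseudo-labels and then combined by linear probing. For a signal-plus-noise data model, they proved that it attains vanishing test error while supervised training of the same convolutional network fails.

Their case study leaves three questions open. The pseudo-labelers are assumed to beat chance by a constant, so the labels needed to train them are not counted. The data model is very special. Finally, the comparison is with a single supervised algorithm. It is therefore unclear which property of a learning problem makes pseudo-labeling work, and how many labels it can save.

In this paper, we answer these questions for least-squares classification. The relevant property turns out to be that *labels are discrete*. A two-valued random variable has squared correlation at most $2/\pi$ with a Gaussian. Hence a linear score that predicts the labels better than this must be non-Gaussian. We show that about $\sqrt d$ labels, together with unlabeled data, suffice to exploit this fact under moment conditions alone.

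Our contributions are the following. All statements are for $d\to\infty$ with the accuracy and the moment constants fixed.

- For hypercontractive features (Definition 3.1) and arbitrary binary labels, pre-training on pseudo-labels followed by linear probing attains square loss $\frac{\pi}{\pi-2}\mathrm{OPT}+\epsilon$. It uses $d^{1/2+\delta}$ labels, including those that train the pseudo-labelers, and polynomially many unlabeled examples. Alternatively, $d^{1+\delta}$ unlabeled examples and $d^{1-c}$ labels suffice for some $c>0$.

- The result extends to $q$-valued labels, where the factor is the inverse of the optimal $q$-level quantization error of a standard Gaussian. It also extends to a weaker moment condition (Condition 4.1), under which the inner product of two whitened examples has order $d^\beta$ with $\beta\in[1/2,1)$. Then $d^{\beta+\delta}$ labels suffice.

- We prove matching worst-case lower bounds on the factor and, for binary labels, on the exponent $\beta$. They hold for all learners, with unlimited computation and unlabeled data. We also separate our algorithm from every supervised learner.

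Our pre-training step is a sequence of convex projections, and our students are linear in the given features. We do not analyze gradient descent on a neural network.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\kappa_j$ for the $j$-th cumulant. The letter $Z$ denotes a standard Gaussian. Constants $C$ and asymptotic notation may depend on the fixed parameters and the moment constants, but not otherwise on the distribution.

## 2 RELATED WORK

**Theory of pseudo-labeling.** Oymak & Gulcu (2021) study self-training on Gaussian mixtures. Frei et al. (2022) treat mixtures of two rotationally symmetric components. They start from a pseudo-labeler with small constant error, which they obtain from $O(d)$ labels. Wei et al. (2021) assume an expansion property and analyze minimizers of a regularized objective. Kou et al. (2023) and Oh et al. (2025) analyze convolutional students on patch models. We borrow the pipeline of Kou et al. (2023), but assume no model for the labels.

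**Benefits of unlabeled data.** Balcan & Blum (2010) bound the number of labels by the size of a cover of the hypotheses that are compatible with the input distribution. Ţifrea et al. (2023) show that, for spherical Gaussian mixtures, semi-supervised learning does not improve on both the supervised and the unsupervised minimax rate. Azar & Nadler (2024) find a computational benefit in sparse mixtures. Davis et al. (2021) and Cao & Vempala (2023) recover separating directions without labels under specific generative models. Azriel et al. (2022) use unlabeled data to improve on least squares in misspecified regression. We know of no earlier guarantee with $o(d)$ labels that allows arbitrary discrete labels and assumes only moment bounds.

**Estimation with sublinear samples.** The closest statistical results are those of Dicker (2014) and Kong & Valiant (2018). They show that, with known covariance, $O(\sqrt d)$ labels suffice to estimate the *value* of $\mathrm{OPT}$. Our pseudo-labels use the same device of multiplying independent estimates. We show that, for discrete labels, nearly the same number of labels yields a *predictor*.

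**Techniques.** Correcting a predictor until it passes a family of tests is the idea behind multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). Representing beliefs by moments is standard in sum-of-squares algorithms, where Barak et al. (2017) met a related square-root phenomenon. We also use the theorem of Marcinkiewicz (1939). The new ingredient is a recursive family of tests that forces the remaining uncertainty at almost every input to be nearly Gaussian.

## 3 PROBLEM SETUP AND PRELIMINARIES

### 3.1 DATA DISTRIBUTION

Fix a set $\mathcal Y\subset[-1,1]$ of $q\ge2$ labels. Examples $(\mathbf x,y)\in\mathbb R^d\times\mathcal Y$ are drawn independently from a distribution with invertible $\boldsymbol\Sigma=\mathbb E[\mathbf x\mathbf x^\top]$. Let
$$L(\mathbf u)=\mathbb E(y-\langle\mathbf u,\mathbf x\rangle)^2,\qquad \mathrm{OPT}=L(\mathbf w^*)=\min_{\mathbf u}L(\mathbf u).$$
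For $\mathcal Y=\{\pm1\}$, the test error of $\operatorname{sign}\langle\mathbf u,\mathbf x\rangle$ is at most $L(\mathbf u)$.

**Definition 3.1.** The features are *hypercontractive* if there are constants $C_k$, independent of $d$, such that $\mathbb E|\langle\mathbf u,\mathbf x\rangle|^k\le C_k(\mathbb E\langle\mathbf u,\mathbf x\rangle^2)^{k/2}$ for all $\mathbf u$ and all integers $k\ge1$.

For example, take any mixture of possibly degenerate Gaussians whose weights are bounded below. By Lemma C.3, its monomials up to a fixed degree are hypercontractive, once linear dependencies are removed. This covers the patch model of Kou et al. (2023), and XOR-type mixtures with quadratic features.

Our approximation factor is $1/D$, where
$$D=D_q:=\min_{A\subset\mathbb R,\ |A|\le q}\ \mathbb E\min_{c\in A}(Z-c)^2 .$$
It is classical that $D_2=1-2/\pi$ (Max, 1960; Graf & Luschgy, 2000).

### 3.2 PSEUDO-LABELERS

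The learner receives $2N$ unlabeled examples. It computes the empirical second moment matrix $\widehat{\boldsymbol\Sigma}$ of the first $N$, and replaces every input by $\widehat{\boldsymbol\Sigma}^{-1/2}\mathbf x$. This does not change $\mathrm{OPT}$, and we work in these coordinates from now on. Put
$$\boldsymbol\mu=\mathbb E[y\mathbf x],\qquad z(\mathbf x)=\langle\boldsymbol\mu,\mathbf x\rangle .$$
The unknown *score* $z$ is nearly the best linear predictor. The other $N$ unlabeled examples form the *pool*, and $\widehat{\mathbb E}$ denotes the average over it. Repeated points of the pool are treated as distinct.

A *pseudo-labeler* is a vector $\mathbf w=\frac1n\sum_{i=1}^n y_i'\mathbf x_i'$ computed from $n$ fresh labeled examples. It is unbiased for $\boldsymbol\mu$, but its squared error can have order $d/n\gg1$.

Fix an even integer $J$. Let $Q(\mathbf x,t)=\sum_{l\le J}c_l(\mathbf x)t^l$ be a polynomial in $t$ whose coefficients are functions on the pool. Write $Q(z)$ for the function $\mathbf x\mapsto Q(\mathbf x,z(\mathbf x))$. Given $J$ independent pseudo-labelers, the *pseudo-label* for $Q$ is
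$$\widehat Q(\mathbf x)=\sum_{l\le J}c_l(\mathbf x)\binom Jl^{-1}\sum_{S\subseteq[J],\,|S|=l}\ \prod_{h\in S}\langle\mathbf w_h,\mathbf x\rangle .\tag{3.1}$$
It is unbiased for $Q(z)$. We compare functions on the pool in the seminorms
$$\|f\|_{(j)}=\big\|\widehat{\mathbb E}[f(\mathbf x)\,\mathbf x^{\otimes j}]\big\|_F,\qquad \|f\|_{(j)}^2=\frac1{N^2}\sum_{i,i'}f(\mathbf x_i)f(\mathbf x_{i'})\langle\mathbf x_i,\mathbf x_{i'}\rangle^j .$$

### 3.3 SEMI-SUPERVISED LEARNING MODELS

At each point of the pool, the learner keeps a belief about the label $a$ and the score $t$. A distribution on $\mathcal Y\times\mathbb R$ with finite $J$-th moment has a *moment vector* $\nu$ with entries $\nu_{c,j}=\mathbb E[\mathbb 1\{a=c\}t^j]$, for $c\in\mathcal Y$ and $0\le j\le J$. Let $\mathcal V$ be the closure of the set of moment vectors. This convex set is defined by semidefinite constraints (Lemma C.4).

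If $F(a,t)$ has degree at most $J$ in $t$, its expectation $\nu[F]$ is linear in $\nu$. For $j\le J$, the cumulant $\kappa_j(\nu)$ of $t$ is a polynomial in $\nu$. Both are thus defined on all of $\mathcal V$.

A *state* $m$ assigns an element of $\mathcal V$ to each point of the pool, in such a way that $m[t]=\langle\mathbf u,\mathbf x\rangle$ for some vector $\mathbf u$. We call $\mathbf u$ the *student* of $m$. The states form a closed convex set, with norm given by $\|m\|^2=\widehat{\mathbb E}|m|^2$, where $|\cdot|$ is the Euclidean norm on moment vectors. To *impose* a constraint means to replace the current state by the nearest state that satisfies it. If there is no such state, pre-training stops.

The inputs are $\epsilon\in(0,1)$ and exponents $1/2\le\beta<\alpha<1$. Set
$$\gamma=\frac{D\epsilon}4,\quad k_0=\Big\lfloor\frac{\beta}{\alpha-\beta}\Big\rfloor+1,\quad n=\lceil d^\alpha\rceil,\quad K=\lceil\log d\rceil,\quad \Lambda=\log^2d .$$
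Take $J$ from Lemma 5.3; it depends only on $\mathcal Y$, $\gamma$ and $k_0$. Let $N=\lceil d^{1+J(1-\alpha)}\rceil$ for hypercontractive features. Otherwise, let $N$ be the larger of this number and $d^4$. The tolerances are
$$\rho_{k,i}^2=\frac{\Lambda^{i+1}A_k}{n^i},\qquad A_k=d^{\beta(k+1)}+\frac{d^{k+1}}N .$$

● **Pre-training.** Start from the state that is a point mass at $(a_0,0)$ everywhere, for any fixed $a_0\in\mathcal Y$. In round $r=1,\dots,K$, let $\bar m$ be the current state, record its student $\mathbf u_r$, and do the following.

1. For $k=k_0,\dots,J-1$, set $p_0(\mathbf x,t)=\operatorname{sign}\kappa_{k+1}(\bar m(\mathbf x))$, and perform (a) and then (b).

   (a) *Pseudo-label steps.* For $i=1,\dots,k$, let $Q_i(\mathbf x,t)=\int_0^tp_{i-1}(\mathbf x,s)\,ds$. Form $\widehat Q_i$ from $J$ fresh pseudo-labelers and impose
   $$\|m[Q_i]-\widehat Q_i\|_{(k+1-i)}\le\rho_{k,i}.$$
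   Using the new state $m$, set $p_i=Q_i-m[Q_i]$.

   (b) *Cumulant step.* Impose $\widehat{\mathbb E}\,m[t\,p_k]\le4\rho_{k,k}$.

2. *Loss step.* Impose $\widehat{\mathbb E}\,m\big[(a-t)^2-D(a-\langle\mathbf u_r,\mathbf x\rangle)^2\big]\le-3\gamma$.

Each step is a semidefinite program of size polynomial in $d$. As is customary, we treat these programs as solved exactly.

● **Downstream Task: Linear Model.** Draw one more pseudo-labeler $\mathbf w$. Output the linear combination $\widehat{\mathbf u}$ of the recorded students that minimizes $\|\mathbf u\|^2-2\langle\mathbf w,\mathbf u\rangle$. This is a least-squares linear probe on $n$ labels, with the second moment matrix replaced by the identity.

## 4 MAIN RESULTS

Our upper bounds require the following condition.

**Condition 4.1.** Let $\tilde{\mathbf x}=\boldsymbol\Sigma^{-1/2}\mathbf x$, and let $\tilde{\mathbf x}'$ be an independent copy. There are $\beta\in[1/2,1)$ and constants $C_k$, independent of $d$, such that for all integers $k\ge1$,
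$$\mathbb E|\langle\tilde{\mathbf x},\tilde{\mathbf x}'\rangle|^k\le C_kd^{\beta k},\qquad \mathbb E\|\tilde{\mathbf x}\|^{2k}\le C_kd^k,\qquad \mathbb E|\langle\mathbf w^*,\mathbf x\rangle|^k\le C_k .$$

Hypercontractive features satisfy this condition with $\beta=1/2$, whatever the labels are. The second bound follows from Jensen's inequality over the coordinates, and the first then follows by conditioning on $\tilde{\mathbf x}'$. The third holds because $\mathbb E\langle\mathbf w^*,\mathbf x\rangle^2\le1$.

**Theorem 4.2** (Semi-supervised Learning: Pre-training). Assume Condition 4.1, and fix $\alpha\in(\beta,1)$ and $\epsilon\in(0,1)$. With probability $1-o(1)$, some recorded student satisfies $L(\mathbf u_r)\le\mathrm{OPT}/D_q+3\epsilon/4+o(1)$.

**Theorem 4.3** (Semi-supervised Learning: Downstream). Under the same assumptions, with probability $1-o(1)$,
$$L(\widehat{\mathbf u})\le\frac{\mathrm{OPT}}{D_q}+\epsilon .$$
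The algorithm uses $O(d^\alpha\log d)$ labeled examples and $2N=\mathrm{poly}(d)$ unlabeled examples. It solves $O(\log d)$ semidefinite programs of polynomial size.

For binary labels the factor is $\pi/(\pi-2)\approx2.75$. Hence the learner beats the zero predictor whenever $1-\mathrm{OPT}$ exceeds $2/\pi$ by a constant and $\epsilon$ is small enough.

For hypercontractive features and $\alpha>3/4$ we have $k_0=2$, so $J$ does not depend on $\alpha$. Taking $\alpha$ close to $1$ then gives polynomial savings in labels from only $d^{1+\delta}$ unlabeled examples.

In the lower bounds, a learner may be randomized, may use unlimited computation, and may output any function $f$. Its loss is $\mathbb E(y-f(\mathbf x))^2$, averaged also over the training data. Clipping $f$ to $[-1,1]$ cannot increase the loss, so these bounds also rule out guarantees that hold with probability $1-o(1)$.

**Theorem 4.4** (Supervised Learning). Fix $\eta\in(0,1)$. There is a family of distributions with binary labels, hypercontractive features, $\boldsymbol\Sigma=\mathbf I$ and $\mathrm{OPT}=\eta$, on which every learner with $o(d)$ labeled examples and no unlabeled examples has worst-case loss at least $1-o(1)$.

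On the same family, Theorem 4.3 gives loss at most $2.76\,\eta+\epsilon$ from $d^{1/2+\delta}$ labels.

**Theorem 4.5** (Optimality). The following bounds hold even if the learner knows the distribution of $\mathbf x$.

- *The factor.* For each $q\ge2$, there are a set of $q$ labels and a family of distributions with hypercontractive features and constant $\mathrm{OPT}>0$, on which every learner with $o(d)$ labels has worst-case loss at least $\mathrm{OPT}/D_q-o(1)$. For $\mathcal Y=\{\pm1\}$, $\mathrm{OPT}$ can be any constant in $(0,1-2/\pi]$.

- *The exponent.* For each $\beta\in[1/2,1)$ and infinitely many $d$, there is a family with binary labels satisfying Condition 4.1, on which every learner with $o(d^\beta)$ labels has worst-case loss at least $\frac\pi{\pi-2}\mathrm{OPT}+0.03-o(1)$. For $\beta=1/2$, the features are hypercontractive.

In particular, the threshold $2/\pi$ is exact. When $1-\mathrm{OPT}=2/\pi$, no learner with $o(d)$ labels beats the zero predictor by a constant in the worst case. The second part shows that the polylogarithmic label count of Kou et al. (2023) cannot extend to this generality once the pseudo-labelers must be trained.

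## 5 PROOF SKETCH

This section states the main lemmas. Complete proofs are in the appendix. We condition on the unlabeled data and their hidden labels being typical, in the sense of Lemma A.1.

Let $m^*$ be the *true state*, which is the point mass at $(y_i,z(\mathbf x_i))$ at the $i$-th point of the pool. Call a step *valid* if $m^*$ satisfies its constraint.

**Pseudo-labels are accurate in a weak norm.** The error of a pseudo-label is controlled by the derivatives of its polynomial.

**Lemma 5.1.** If $Q$ is independent of the pseudo-labelers in (3.1), then for every $j\ge1$,
$$\mathbb E\|\widehat Q-Q(z)\|_{(j)}^2\le\sum_{s\ge1}(2/n)^s\,\|(\partial_t^sQ)(z)\|_{(j+s)}^2 .$$

The derivatives of $Q_i$ are $p_{i-1},\dots,p_0$, which the earlier steps have already made small. Each pseudo-label step therefore gains a factor of about $n$ in squared error. The starting value $A_k$ is roughly $d^{\beta(k+1)}$. After $k$ steps the error is about $d^{\beta(k+1)}/n^k$, which vanishes for large $k$ whenever $\alpha>\beta$.

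**Lemma 5.2.** With probability $1-o(1)$, the first invalid step, if there is one, is a loss step.

**Remaining uncertainty is Gaussian.** Valid steps move the state toward $m^*$. If all steps were valid, some round would barely move it. In that round, the cumulant steps force the high cumulants of almost every belief to be small. Such a belief is nearly Gaussian, so its score cannot predict a discrete label much better than its mean does.

**Lemma 5.3.** For every $k_0\ge2$ and $\gamma>0$, there are an even integer $J>k_0$ and $\iota>0$ with the following property. If $\nu\in\mathcal V$ and $|\kappa_j(\nu)|<\iota$ for all $k_0<j\le J$, then
$$\nu[(a-t)^2]\ge D\,\nu\big[(a-\nu[t])^2\big]-\gamma .$$

This inequality conflicts with the loss step, which gives the next lemma.

**Lemma 5.4.** For all large $d$, some step is invalid.

**Downstream task.** By Lemmas 5.2 and 5.4, some loss step is invalid. This says precisely that, on the pool, $D$ times the loss of the current student is less than the loss of $z$ plus $3\gamma$. The learner does not know which student this is, but the linear probe competes with all of them.

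## 6 CONCLUSION AND FUTURE WORK

We determined the worst-case approximation factor of semi-supervised least-squares classification with a sublinear number of labels, and the label exponent needed to attain it, under moment conditions alone. Both are achieved by pre-training on pseudo-labels followed by linear probing. The factor comes from the error of quantizing a Gaussian, and no cluster structure has to be assumed.

Several questions remain. The integer $J$ comes from a compactness argument, so our unlabeled sample size is a polynomial of unspecified degree. We do not know whether gradient descent on a neural student attains the same guarantee. It would also be interesting to find the sharp factor for the logistic loss.

## REFERENCES

- E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335, 2024.
- D. Azriel, L. D. Brown, M. Sklar, R. Berk, A. Buja, and L. Zhao. Semi-supervised linear regression. *JASA*, 2022.
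- M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *JACM*, 2010.
- B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.
- X. Cao and S. Vempala. Contrastive moments: Unsupervised halfspace learning in polynomial time. arXiv:2311.01435, 2023.
- R. Curto and L. Fialkow. Recursiveness, positivity, and truncated moment problems. *Houston J. Math.*, 1991.
- D. Davis, M. Díaz, and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.
- L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
- C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. Outcome indistinguishability. *STOC*, 2021.
- S. Frei, D. Zou, Z. Chen, and Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.
- S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
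- Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- Y. Kou, Z. Chen, Y. Cao, and Q. Gu. How does semi-supervised learning with pseudo-labelers work? A case study. *ICLR*, 2023.
- D.-H. Lee. Pseudo-label: The simple and efficient semi-supervised learning method for deep neural networks. *ICML Workshop*, 2013.
- J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 1939.
- J. Max. Quantizing for minimum distortion. *IRE Trans. Inf. Theory*, 1960.
- J. Oh, J. Song, and C. Yun. From linear to nonlinear: Provable weak-to-strong generalization through feature learning. *NeurIPS*, 2025.
- S. Oymak and T. C. Gulcu. A theoretical characterization of semi-supervised learning with self-training for Gaussian mixture models. *AISTATS*, 2021.
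- H. Scudder. Probability of error of some adaptive pattern-recognition machines. *IEEE Trans. Inf. Theory*, 1965.
- A. Ţifrea, G. Yüce, A. Sanyal, and F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*, 2023.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- C. Wei, K. Shen, Y. Chen, and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.
- Q. Xie, M.-T. Luong, E. Hovy, and Q. Le. Self-training with noisy student improves ImageNet classification. *CVPR*, 2020.

## A PROOF FOR SEMI-SUPERVISED LEARNING SETTING

### A.1 PROPERTIES OF THE UNLABELED DATA

Let $\widehat L(\mathbf u)=\widehat{\mathbb E}(y-\langle\mathbf u,\mathbf x\rangle)^2$. The hidden labels of the pool are used only in the analysis.

**Lemma A.1.** With probability $1-o(1)$, the following hold in the whitened coordinates.

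1. $\boldsymbol\Sigma\preceq2\mathbf I$, $\|\boldsymbol\mu\|\le2$, and the pool spans $\mathbb R^d$.
2. Uniformly in $\mathbf u$, both $L(\mathbf u)$ and $\widehat L(\mathbf u)$ equal $\mathrm{OPT}+\|\mathbf u-\boldsymbol\mu\|^2+o(1)(1+\|\mathbf u\|^2)$.
3. $\widehat{\mathbb E}z^{2J}\le C$.
4. $N^{-2}\sum_{i,i'}|\langle\mathbf x_i,\mathbf x_{i'}\rangle|^{k+1}\le\Lambda A_k$ for all $k<J$.

*Proof.* We first show that, with probability $1-o(1)$ over the first $N$ examples, the whitened distribution satisfies
$$\|\boldsymbol\Sigma-\mathbf I\|_{\rm op}=o(1),\quad \mathbb E|\langle\mathbf x,\mathbf x'\rangle|^k\le C_k'd^{\beta k},\quad \mathbb E\|\mathbf x\|^{2k}\le C_k'd^k,\quad \mathbb E|z|^k\le C_k' \tag{A.1}$$
for all $k$, with constants $C_k'$ independent of $d$.

Let $\mathbf S$ be the empirical second moment matrix of $\tilde{\mathbf x}$ on these examples. Up to a rotation, the whitened input is $\mathbf S^{-1/2}\tilde{\mathbf x}$. Since $N\ge d^{1+c}$ for some $c>0$, Lemma C.1 gives $\|\mathbf S-\mathbf I\|_{\rm op}=o(1)$ with probability $1-o(1)$. This proves the first and third bounds. Hypercontractivity is preserved by linear maps, so in that case the other two bounds follow as in Section 4.

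In the general case $N\ge d^4$, so $\mathbb E\|\mathbf S-\mathbf I\|_F^2\le\mathbb E\|\tilde{\mathbf x}\|^4/N\le Cd^{-2}$. Thus $\|\mathbf S^{-1}-\mathbf I\|_{\rm op}\le2d^{-1/2}$ with probability $1-O(1/d)$. The vector $\tilde{\boldsymbol\mu}=\mathbb E[y\tilde{\mathbf x}]$ has norm at most $1$, and $\langle\tilde{\boldsymbol\mu},\tilde{\mathbf x}\rangle$ is the best linear predictor. Therefore
$$|\langle\mathbf x,\mathbf x'\rangle|\le|\langle\tilde{\mathbf x},\tilde{\mathbf x}'\rangle|+2d^{-1/2}\|\tilde{\mathbf x}\|\|\tilde{\mathbf x}'\|,\qquad |z|\le|\langle\tilde{\boldsymbol\mu},\tilde{\mathbf x}\rangle|+2d^{-1/2}\|\tilde{\mathbf x}\|,$$
and Condition 4.1 gives (A.1).

Now consider the pool. Lemma C.1 gives $\|\widehat{\mathbb E}\mathbf x\mathbf x^\top-\mathbf I\|_{\rm op}=o(1)$ with probability $1-o(1)$. Chebyshev's inequality gives $\|\widehat{\mathbb E}y\mathbf x-\boldsymbol\mu\|=o(1)$, $|\widehat{\mathbb E}y^2-\mathbb Ey^2|=o(1)$, and item 3. Item 1 follows, since $\|\boldsymbol\mu\|^2\le\|\boldsymbol\Sigma\|_{\rm op}$. Item 2 follows by expanding the square and using $\mathrm{OPT}=\mathbb Ey^2-\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu$.

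In item 4, the terms with $i\ne i'$ have total expectation $O(d^{\beta(k+1)})$, and those with $i=i'$ have total expectation $O(d^{k+1}/N)$. Markov's inequality finishes the proof. $\square$

From now on we condition on this event. All remaining randomness comes from the pseudo-labelers. Each error $\mathbf e=\mathbf w-\boldsymbol\mu$ has mean zero and
$$\operatorname{Cov}(\mathbf e)\preceq\boldsymbol\Sigma/n\preceq(2/n)\mathbf I .\tag{A.2}$$
For $k_0\le k\le J-1$, our choice of parameters gives
$$\rho_{k,k}^2\le\Lambda^{J}\big(d^{\beta-k(\alpha-\beta)}+d^{-(1-\alpha)(J-k)}\big)=o(1).\tag{A.3}$$

### A.2 PROOF OF LEMMA 5.1

Substitute $\langle\mathbf w_h,\mathbf x\rangle=z(\mathbf x)+\langle\mathbf e_h,\mathbf x\rangle$ in (3.1). The identity $\binom{J-s}{l-s}/\binom Jl=\binom ls/\binom Js$ yields
$$\widehat Q-Q(z)=\sum_{s\ge1}\frac{(\partial_t^sQ)(z)}{s!\binom Js}\sum_{|S|=s}\prod_{h\in S}\langle\mathbf e_h,\mathbf x\rangle .$$
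Let $\mathbf T_s=\widehat{\mathbb E}[(\partial_t^sQ)(z)\,\mathbf x^{\otimes(j+s)}]$. Write $\mathbf T_s[\mathbf e_S]$ for its contraction with the $s$ vectors $\mathbf e_h$, $h\in S$. Then
$$\widehat{\mathbb E}\big[(\widehat Q-Q(z))\,\mathbf x^{\otimes j}\big]=\sum_{s\ge1}\frac1{s!\binom Js}\sum_{|S|=s}\mathbf T_s[\mathbf e_S].$$
Terms with different sets $S$ are orthogonal in expectation, because the $\mathbf e_h$ are independent and centered. By (A.2), the covariance of $\bigotimes_{h\in S}\mathbf e_h$ is at most $(2/n)^s\mathbf I$. Hence $\mathbb E\|\mathbf T_s[\mathbf e_S]\|_F^2\le(2/n)^s\|\mathbf T_s\|_F^2$. Summing over $S$ proves the lemma. $\square$

### A.3 PROOF OF LEMMA 5.2

Fix a round and an index $k$. Since $|p_0|\le1$, item 4 of Lemma A.1 gives $\|p_0\|_{(k+1)}\le\rho_{k,0}$.

Suppose the $l$-th pseudo-label step is valid. Then both $Q_l(z)=m^*[Q_l]$ and the updated $m[Q_l]$ are within $\rho_{k,l}$ of $\widehat Q_l$. Therefore
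$$\|p_l(z)\|_{(k+1-l)}\le2\rho_{k,l},\tag{A.4}$$
and this bound also holds for $l=0$.

Condition on any history before the $i$-th pseudo-label step in which all steps were valid. We have $\partial_t^sQ_i=p_{i-s}$ for $1\le s\le i$, and the higher derivatives vanish. Lemma 5.1 and (A.4) give, for large $d$,
$$\mathbb E\|\widehat Q_i-Q_i(z)\|_{(k+1-i)}^2\le\sum_{s=1}^i\Big(\frac2n\Big)^s4\rho_{k,i-s}^2=4\rho_{k,i}^2\sum_{s=1}^i\Big(\frac2\Lambda\Big)^s\le\frac{16\rho_{k,i}^2}\Lambda .$$
By Markov's inequality, this step is invalid with conditional probability at most $16/\Lambda$. There are at most $KJ^2$ pseudo-label steps. The probability that one of them is the first invalid step is thus $O(1/\log d)$.

If all steps before a cumulant step are valid, then (A.4) with $l=k$ gives
$$\widehat{\mathbb E}\,m^*[t\,p_k]=\big\langle\boldsymbol\mu,\widehat{\mathbb E}[p_k(z)\mathbf x]\big\rangle\le\|\boldsymbol\mu\|\,\|p_k(z)\|_{(1)}\le4\rho_{k,k}.$$
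So a cumulant step is never the first invalid step. $\square$

### A.4 PROOF OF LEMMA 5.3

By continuity, it suffices to treat moment vectors of actual distributions. We have
$$\mathbb E(a-t)^2=\operatorname{Var}(a-t)+(\mathbb Ea-\mathbb Et)^2,\qquad \mathbb E(a-\mathbb Et)^2=\operatorname{Var}(a)+(\mathbb Ea-\mathbb Et)^2 .$$
Since $D\le1$, it is enough to prove $\operatorname{Var}(a-t)\ge D\operatorname{Var}(a)-\gamma$.

*The Gaussian case.* Let $t$ be Gaussian or constant. The variable $\mathbb E[t\mid a]$ takes at most $q$ values. By the definition of $D$,
$$\operatorname{Var}\mathbb E[t\mid a]=\operatorname{Var}t-\mathbb E(t-\mathbb E[t\mid a])^2\le(1-D)\operatorname{Var}t .$$
Hence $\operatorname{Cov}(a,t)\le\sqrt{(1-D)\operatorname{Var}a\operatorname{Var}t}$, and
$$\operatorname{Var}(a-t)\ge\operatorname{Var}a-2\sqrt{(1-D)\operatorname{Var}a\operatorname{Var}t}+\operatorname{Var}t\ge D\operatorname{Var}a .\tag{A.5}$$

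*The general case.* Suppose the claim fails. Then for every even $J\ge2k_0$ there is a pair $(a_J,t_J)$ with $\mathbb Et_J^J<\infty$ such that
$$|\kappa_j(t_J)|<1/J\quad(k_0<j\le J),\qquad \operatorname{Var}(a_J-t_J)<D\operatorname{Var}(a_J)-\gamma .\tag{A.6}$$
We may assume $\mathbb Et_J=0$. Since $|a_J|\le1$, (A.6) implies $\operatorname{Var}t_J\le4$.

Let $\sigma_J=\max\{1,(\mathbb Et_J^{2k_0})^{1/(2k_0)}\}$. The cumulants of $t_J/\sigma_J$ of order at most $k_0$ are bounded, and each higher cumulant tends to zero. So each moment of $t_J/\sigma_J$ is eventually bounded. Along a subsequence, $(a_J,t_J/\sigma_J)$ converges in law, and with all moments, to a pair $(a,t)$.

The cumulants of $t$ vanish above order $k_0$. Its moments are therefore the derivatives at zero of an entire function $e^{P}$, where $P$ is a polynomial. It follows that $\mathbb E\cosh(\xi t)<\infty$ for all real $\xi$, and that $\mathbb Ee^{\xi t}=e^{P(\xi)}$ for all complex $\xi$. By Lemma C.2, $t$ is Gaussian or constant.

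If $\sigma_J\to\infty$ along a further subsequence, then $\mathbb Et^2=0$ and $\mathbb Et^{2k_0}=1$, which is impossible. So we may assume $\sigma_J\to\sigma<\infty$. Passing to the limit in (A.6) gives $\operatorname{Var}(a-\sigma t)\le D\operatorname{Var}(a)-\gamma$, contradicting (A.5). $\square$

### A.5 PROOF OF LEMMA 5.4

Suppose that every step is valid. Then no constraint set is empty, so all $K$ rounds are completed.

*Step 1: some round barely moves the state.* Each step is a projection onto a closed convex set containing $m^*$. If it takes $m$ to $m'$, then
$$\|m'-m^*\|^2+\|m'-m\|^2\le\|m-m^*\|^2 .$$
By item 3 of Lemma A.1, $\|m^*\|\le C$. Hence every state visited has norm at most $C$, and the squared step lengths sum to at most $C$.

Each round has at most $J^2$ steps. So in some round every state is within distance $\zeta=O(K^{-1/2})=o(1)$ of the round's initial state $\bar m$. Fix this round.

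*Step 2: a continuity bound.* Let $F$ be a fixed continuous function on $\mathcal V^s$ with $|F(\nu_1,\dots,\nu_s)|\le C(1+\max_l|\nu_l|)$. For any states $m^1,\dots,m^s$ of this round, we claim that
$$\widehat{\mathbb E}\,\big|F(m^1,\dots,m^s)-F(\bar m,\dots,\bar m)\big|=o(1).\tag{A.7}$$
Fix $B>0$. At points where $|\bar m|\le B$ and $|m^l-\bar m|\le\sqrt\zeta$ for all $l$, the integrand is uniformly $o(1)$, by uniform continuity on compact sets. The remaining points form a fraction at most $C/B^2+s\zeta$ of the pool. By Cauchy–Schwarz, they contribute at most $C(1/B+\sqrt\zeta)$. Letting $d\to\infty$ and then $B\to\infty$ proves (A.7).

*Step 3: the high cumulants are small.* Fix $k$ with $k_0\le k<J$. For $\nu_1,\dots,\nu_{k+1}\in\mathcal V$, define $P_0=1$ and
$$P_i(t)=\int_0^tP_{i-1}-\nu_i\Big[\int_0^tP_{i-1}\Big],\qquad G_k(\nu_1,\dots,\nu_{k+1})=\nu_{k+1}[t\,P_k].$$
The function $G_k$ is a linear combination of products of moments $\nu_l[t^j]$ whose orders sum to $k+1\le J$. Since $|\nu[t^j]|\le\nu[t^J]^{j/J}$ on $\mathcal V$, it satisfies the growth bound of Step 2.

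Suppose all $\nu_l$ equal $\nu$. Then $P_i'=P_{i-1}$ and $\nu[P_i]=0$ for $i\ge1$. These relations determine the $P_i$. As formal power series up to order $k$, they give
$$\sum_i\xi^iP_i(t)=\frac{e^{\xi t}}{\nu[e^{\xi t}]},\qquad \sum_i\xi^i\,\nu[tP_i]=\frac{d}{d\xi}\log\nu[e^{\xi t}].$$
Thus $G_k(\nu,\dots,\nu)=\kappa_{k+1}(\nu)/k!$.

Let $m^1,\dots,m^k$ be the states after the pseudo-label steps for this $k$, and let $m^{k+1}$ be the state after the cumulant step. By linearity,
$$m^{k+1}[t\,p_k]=p_0\,G_k(m^1,\dots,m^{k+1}).$$
Recall that $p_0=\operatorname{sign}\kappa_{k+1}(\bar m)$. The cumulant constraint, (A.7) and (A.3) now give
$$\frac1{k!}\,\widehat{\mathbb E}|\kappa_{k+1}(\bar m)|\le4\rho_{k,k}+o(1)=o(1).$$

*Step 4: the contradiction.* Define
$$H(\nu,\nu')=\nu'\big[(a-t)^2-D(a-\nu[t])^2\big].$$
This function also satisfies the growth bound, because $\nu[t]^2\le\nu[t^2]$.

By Step 3 and Markov's inequality, the hypothesis of Lemma 5.3 holds for $\bar m$ at all but an $o(1)$ fraction of the pool. At those points $H(\bar m,\bar m)\ge-\gamma$. The exceptional points contribute $o(1)$ by Cauchy–Schwarz. Hence
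$$\widehat{\mathbb E}H(\bar m,\bar m)\ge-\gamma-o(1).$$

On the other hand, $\bar m[t]=\langle\mathbf u_r,\mathbf x\rangle$. The state $m'$ after the loss step therefore satisfies $\widehat{\mathbb E}H(\bar m,m')\le-3\gamma$. By (A.7),
$$\widehat{\mathbb E}H(\bar m,\bar m)\le-3\gamma+o(1).$$
The two bounds are incompatible for large $d$. $\square$

### A.6 PROOF OF THEOREM 4.2

By Lemmas 5.2 and 5.4, with probability $1-o(1)$ the loss step of some round $r$ is invalid. The student $\mathbf u_r$ was recorded before this step. Evaluating the constraint at $m^*$ gives
$$\widehat L(\boldsymbol\mu)-D\,\widehat L(\mathbf u_r)>-3\gamma .$$
By item 2 of Lemma A.1, $\widehat L(\boldsymbol\mu)=\mathrm{OPT}+o(1)$. The same item then shows that $\|\mathbf u_r\|=O(1)$ and
$$L(\mathbf u_r)=\mathrm{OPT}+\|\mathbf u_r-\boldsymbol\mu\|^2+o(1)\le\frac{\mathrm{OPT}+3\gamma}D+o(1).\tag{A.8}$$
Since $\gamma=D\epsilon/4$, this is the claim. $\square$

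### A.7 DOWNSTREAM TASK

*Proof of Theorem 4.3.* Let $\Pi$ be the orthogonal projection onto the span of the recorded students. Then $\widehat{\mathbf u}=\Pi\mathbf w$. The projection has rank at most $K$ and is independent of $\mathbf w$. So (A.2) gives $\mathbb E\|\Pi(\mathbf w-\boldsymbol\mu)\|^2\le2K/n=o(1)$. With probability $1-o(1)$, we thus have $\|\widehat{\mathbf u}\|=O(1)$ and
$$\|\widehat{\mathbf u}-\boldsymbol\mu\|^2=\|\Pi\boldsymbol\mu-\boldsymbol\mu\|^2+\|\Pi(\mathbf w-\boldsymbol\mu)\|^2\le\|\mathbf u_r-\boldsymbol\mu\|^2+o(1).$$
Item 2 of Lemma A.1 and (A.8) give $L(\widehat{\mathbf u})\le\mathrm{OPT}/D+\epsilon$ for large $d$. The algorithm performs at most $KJ^2$ projections and uses at most $(KJ^3+1)n$ labels. $\square$

## B PROOFS OF THE LOWER BOUNDS

Throughout, $n_{\rm l}$ is the number of labeled examples, and $W$ collects the learner's data and random seed. We bound the loss on average over a random hidden direction, which also bounds the worst case.

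**Lemma B.1.** Let $\mathbf v$ be uniform on the unit sphere of $\mathbb R^p$, and let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p)$ be independent of $(\mathbf v,W)$. If $\mathbb Eh(Z)=0$ and $\mathbb Eh(Z)^2<\infty$, then
$$\mathbb E\big(\mathbb E[h(\langle\mathbf v,\mathbf g\rangle)\mid W,\mathbf g]\big)^2\le2\,\mathbb Eh(Z)^2\sqrt{\frac{I(\mathbf v;W)+1}p}.$$

*Proof.* Let $\mathbf v'$ be a conditionally independent copy of $\mathbf v$ given $W$. The left side equals $\mathbb E[h(\langle\mathbf v,\mathbf g\rangle)h(\langle\mathbf v',\mathbf g\rangle)]$. By the Hermite expansion of $h$, this is at most $\mathbb Eh(Z)^2\cdot\mathbb E|\langle\mathbf v,\mathbf v'\rangle|$.

Both directions are uniform, and $I(\mathbf v;\mathbf v')\le I(\mathbf v;W)$. For independent uniform directions, the even moments of $\sqrt p\,\langle\mathbf v,\mathbf v'\rangle$ are at most those of $Z$. Hence $e^{p\langle\mathbf v,\mathbf v'\rangle^2/4}$ has mean at most $\sqrt2$ under the product law. The Donsker–Varadhan inequality gives
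$$\frac p4\,\mathbb E\langle\mathbf v,\mathbf v'\rangle^2\le I(\mathbf v;W)+\log\sqrt2 ,$$
and Cauchy–Schwarz finishes the proof. $\square$

*Proof of Theorem 4.4.* Let $\theta=\sqrt{1-\eta}$, and let $\mathbf v$ be a uniform unit vector. Draw a uniform sign $y$ and, independently, $\mathbf x^\circ\sim\mathcal N(\theta\mathbf v,\mathbf I-\theta^2\mathbf v\mathbf v^\top)$. Set $\mathbf x=y\mathbf x^\circ$. Then $\boldsymbol\Sigma=\mathbf I$, $\mathbf w^*=\theta\mathbf v$ and $\mathrm{OPT}=\eta$. The features are hypercontractive by Lemma C.3.

The density of $\mathbf x^\circ$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$ is $\ell(\langle\mathbf v,\cdot\rangle)$, where $\ell$ is the density of $\mathcal N(\theta,\eta)$ with respect to $\mathcal N(0,1)$. This function is bounded. The Kullback–Leibler divergence between these two laws is $\frac12\log(1/\eta)$, so $I(\mathbf v;W)\le\frac{n_{\rm l}}2\log(1/\eta)=o(d)$.

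We may assume $|f|\le1$. The odd part $f_{\rm o}(\mathbf g)=(f(\mathbf g)-f(-\mathbf g))/2$ has Gaussian mean zero. Therefore
$$\mathbb E[yf(\mathbf x)]=\mathbb E\big[f_{\rm o}(\mathbf g)\,(\ell(\langle\mathbf v,\mathbf g\rangle)-1)\big].$$
Condition on $(W,\mathbf g)$, and apply Cauchy–Schwarz and Lemma B.1 with $h=\ell-1$. This shows that the right side is $o(1)$. The loss is at least $1-2\mathbb E[yf(\mathbf x)]=1-o(1)$. $\square$

*Proof of Theorem 4.5.* In both constructions the inputs are independent of the hidden directions. So the information that $W$ carries about these directions is at most $n_{\rm l}\log q$, even when the input distribution is known. For a test example, every predictor has loss at least $\mathbb E\operatorname{Var}(y\mid W,\mathbf x)$.

*The factor.* Let $\psi$ be an optimal $q$-level quantizer of $Z$. Optimality implies $\psi(Z)=\mathbb E[Z\mid\psi(Z)]$. Hence
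$$\mathbb E\psi(Z)=0,\qquad \mathbb E\psi(Z)^2=\mathbb E[Z\psi(Z)]=1-D .$$
Let $c=1/\max|\psi|$, and let $\mathcal Y$ be the range of $c\psi$. For $q=2$, $c\psi$ is the sign function.

Fix $\lambda\in(0,1]$ and $a_0\in\mathcal Y$, and let $\mathbf v$ be a uniform unit vector. With probability $\lambda$, set $\mathbf x=(0,\mathbf g)$ and $y=c\psi(\langle\mathbf v,\mathbf g\rangle)$, where $\mathbf g$ is standard Gaussian. Otherwise set $\mathbf x=(1,\mathbf 0)$ and $y=a_0$. If $\lambda=1$, omit the first coordinate. The features are hypercontractive by Lemma C.3.

The best linear predictor fits the second case exactly, and predicts $c(1-D)\langle\mathbf v,\mathbf g\rangle$ in the first. Thus $\mathrm{OPT}=\lambda c^2D(1-D)$, which equals $\lambda(1-2/\pi)$ for $q=2$. If $n_{\rm l}=o(d)$, Lemma B.1 with $h=c\psi$ shows that the loss is at least
$$\lambda c^2(1-D)-o(1)=\mathrm{OPT}/D-o(1).$$

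*The exponent.* Let $\boldsymbol\phi(\mathbf g)\in\mathbb R^{d_0}$ be an orthonormal basis of the polynomials of degree at most two in $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p)$, so that $d_0=\binom{p+2}2$. Put $B=\lceil d_0^{(2\beta-1)/(2-2\beta)}\rceil$ and $d=Bd_0$. As $p\to\infty$, both $B\sqrt{d_0}$ and $Bp$ are $\Theta(d^\beta)$.

Let $\mathbf v_1,\dots,\mathbf v_B$ be independent uniform unit vectors in $\mathbb R^p$. To draw an example, choose $b\in[B]$ uniformly. Let $\mathbf x\in(\mathbb R^{d_0})^B$ equal $\sqrt B\,\boldsymbol\phi(\mathbf g)$ in block $b$ and zero elsewhere. Set
$$y=\operatorname{sign}(\langle\mathbf v_b,\mathbf g\rangle-1).$$
Then $\boldsymbol\Sigma=\mathbf I$. Lemma C.3 gives
$$\mathbb E|\langle\mathbf x,\mathbf x'\rangle|^k\le C_kB^kd_0^{k/2},\qquad \mathbb E\|\mathbf x\|^{2k}\le C_kd^k .$$
The best linear predictor is a fixed quadratic polynomial of $\langle\mathbf v_b,\mathbf g\rangle$, so its moments are bounded. Hence Condition 4.1 holds. For $\beta=1/2$ we have $B=1$, and the features are hypercontractive.

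Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The normalized Hermite coefficients of $\operatorname{sign}(Z-1)$ of degrees one and two are $2\varphi(1)$ and $\sqrt2\,\varphi(1)$. Their squares sum to $3/(\pi e)$. Therefore
$$\operatorname{Var}y=4\Phi(1)(1-\Phi(1))=0.5339\ldots,\qquad \mathrm{OPT}=\operatorname{Var}y-\frac3{\pi e}=0.1826\ldots,$$
and $\frac\pi{\pi-2}\mathrm{OPT}<0.5027$.

Since the directions are independent, $\sum_bI(\mathbf v_b;W)\le n_{\rm l}\log2$. Apply Lemma B.1 in each block to the centered label function, and use the concavity of the square root. The loss is at least
$$\operatorname{Var}y-2\sqrt{\frac{n_{\rm l}\log2}{Bp}+\frac1p}.$$
For $n_{\rm l}=o(d^\beta)$ this is $\operatorname{Var}y-o(1)\ge\frac\pi{\pi-2}\mathrm{OPT}+0.03-o(1)$. $\square$

## C AUXILIARY LEMMAS

**Lemma C.1** (Rudelson's inequality; Vershynin, 2012, Theorem 5.48). Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ be independent with common second moment matrix $\boldsymbol\Sigma$. For an absolute constant $C$, put
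$$\tau^2=\frac{C\log d}N\,\mathbb E\max_i\|\mathbf x_i\|^2 .$$
Then
$$\mathbb E\Big\|\frac1N\sum_i\mathbf x_i\mathbf x_i^\top-\boldsymbol\Sigma\Big\|_{\rm op}\le\max\{\|\boldsymbol\Sigma\|_{\rm op}^{1/2}\tau,\ \tau^2\}.$$

In our applications, $\mathbb E\max_i\|\mathbf x_i\|^2\le(N\,\mathbb E\|\mathbf x\|^{2k})^{1/k}=O(N^{1/k}d)$ for every fixed $k$. Choosing $k$ large shows that $\tau=o(1)$ whenever $N\ge d^{1+c}$ with $c>0$ fixed.

**Lemma C.2** (Marcinkiewicz, 1939). If the characteristic function of a real random variable is the exponential of a polynomial, then the variable is Gaussian or constant.

**Lemma C.3** (Gaussian hypercontractivity; Janson, 1997, Theorem 5.10). If $f$ is a polynomial of degree at most $s$ in a Gaussian vector and $k\ge2$, then
$$\mathbb E|f|^k\le(k-1)^{sk/2}(\mathbb Ef^2)^{k/2}.$$

Applying this to each component gives the same bound for a Gaussian mixture with weights at least $\omega$, with an extra factor $\omega^{1-k/2}$.

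**Lemma C.4.** A vector $\nu$ lies in $\mathcal V$ if and only if $\sum_c\nu_{c,0}=1$ and, for every $c\in\mathcal Y$, the matrix $(\nu_{c,i+j})_{0\le i,j\le J/2}$ is positive semidefinite.

*Proof.* These conditions are closed and hold for every distribution. Conversely, suppose $\nu$ satisfies them. Mix $\nu$ with an arbitrarily small weight of the moment vector of a uniform label and an independent standard Gaussian. All the matrices then become positive definite. Every positive definite Hankel matrix is the moment matrix of a positive measure on $\mathbb R$ (Curto & Fialkow, 1991). So $\nu$ is a limit of moment vectors. $\square$
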